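\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ALG}{\textsc{Alg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TSP}{\mathrm{TSP}}
\newcommand{\REL}{\textsc{Release}}
\newcommand{\sreg}{\sigma^{\mathrm r}}
\newcommand{\eps}{\varepsilon}

\title{The price of regretless relief distribution with trucks and drones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relief trucks often have to depart before it is known which villages need aid. In the relief distribution problem (RDP) of Neugebauer, Otto and Schmidt, $k$ trucks are supported by $\ell$ surveillance drones that move $\alpha$ times as fast. A policy is regretless if it never finishes later than the best truck-only plan. It was left open whether a regretless policy can also have the best possible competitive ratio. We show that in general it cannot. For an explicit range of fleets, roughly $2\alpha\ell<k<\alpha^2(\ell-1)$, the best deterministic competitive ratio is 2, whereas every regretless deterministic policy has ratio at least 3, even on trees. The constant 3 is asymptotically tight. For $\alpha\ge1$ and large $\kappa=k/(\alpha\ell)$, we give a regretless policy with ratio $3+O(1/\log\kappa)$ on all graphs, assuming that vehicles may turn around on an edge. Under the same assumption we settle the nomadic variant, in which vehicles need not return. In a similar range of fleets, its best deterministic ratio is exactly 3 without regretlessness and exactly 5 with it.
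\end{abstract}

\section{Introduction}

After an earthquake or a flood, a relief agency usually knows its road network and the villages on it, but not which villages have been hit. Surveillance drones can find this out while the trucks are already driving. An agency that adopts drones may ask for two guarantees. The operation should not take much longer than it would with complete information, and it should never take longer than it would without drones.

Neugebauer, Otto and Schmidt~\cite{NOS} capture this situation in the \emph{relief distribution problem (RDP)}. A fleet of $k$ trucks of speed 1 and $\ell$ drones of speed $\alpha$ starts at a depot. Every village in a set $C$ must be visited, and the villages in an unknown subset $D$ must be visited by a truck. The aim is to bring the last vehicle home as early as possible. The two guarantees are measured by the \emph{competitive ratio} and the \emph{worst-case drone-impact ratio} of a policy $\ALG$:
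\[
\sigma(\ALG)=\sup_I\frac{\ALG(I)}{\OPT(I^*)},\qquad
\bar\omega(\ALG)=\sup_I\frac{\ALG(I)}{\TSP_{k,0}(C)}.
\]
Here $\OPT(I^*)$ is the optimal makespan when $D$ is known, and $\TSP_{k,0}(C)$ is the optimal makespan of the trucks alone for visiting all of $C$. Every policy has $\bar\omega\ge1$, and a policy with $\bar\omega=1$ is called \emph{regretless}.

In~\cite{NOS}, the policy \textsc{Optimistic} achieves $\sigma\le2$ but is not regretless. The policy \textsc{Regretless} achieves $\bar\omega=1$ with $\sigma\le1+\alpha\lceil\ell/k\rceil$. The authors ask whether a single policy can be best possible in $\sigma$, in $\bar\omega$, and in a third, best-case ratio. Their general lower bounds never exceed 2, so they leave room for a regretless policy with $\sigma=2$.

We show that $\sigma$ and $\bar\omega$ already conflict. Our contributions are the following.
\begin{itemize}
\item \emph{Lower bounds.} For an explicit range of fleets, roughly $2\alpha\ell<k<\alpha^2(\ell-1)$, every regretless deterministic policy has $\sigma\ge3$. A bound of $5/2$ holds whenever $\alpha\ge10$ and $k\ge3\ell+6$. This answers the question of~\cite{NOS} in the negative. In a subrange, a bound of $3-12\alpha\ell/k$ holds for randomized policies.
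\item \emph{Tightness.} For $\alpha\ge1$ and large $\kappa=k/(\alpha\ell)$, we design a regretless policy \REL\ with $\sigma\le3+O(1/\log\kappa)$. For $\alpha\ge1$ and $\kappa\le1/9$, a simpler regretless policy achieves $\sigma\le3$.
\item \emph{The nomadic variant.} For the variant without return trips, suggested in~\cite{NOS}, the best deterministic ratios are exactly 3 without regretlessness and exactly 5 with it, again for an explicit range of fleets.
\end{itemize}
The regretless upper bounds assume that vehicles may turn around on an edge.

Section~\ref{sec:lit} discusses related work, and Section~\ref{sec:model} fixes the model. Section~\ref{sec:overview} states the results with their exact conditions, Section~\ref{sec:analysis} proves them, and Section~\ref{sec:concl} lists what remains open.

\section{Literature review}\label{sec:lit}

Competitive analysis of routing goes back to work on requests that are released over time~\cite{AKR,AFLST}. Bampis et al.~\cite{Bampis} study the case in which the request locations are known beforehand. In these models the arrival of information does not depend on the routes. It does in the truck-and-drone problem of Otto et al.~\cite{Otto} and in the cooperative path inspection problem of Nguyen and Akella~\cite{NA}, where the uncertainty concerns the roads.

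Whether two online guarantees can be combined depends on the problem. Andrew et al.~\cite{Andrew} prove that a constant competitive ratio and sublinear regret are incompatible in smoothed online convex optimization. Positive results are known for metrical task systems~\cite{DM} and for TCP acknowledgment~\cite{HKS}. Regret in that literature is an additive loss against a class of strategies, and the results do not transfer to RDP. Closer in spirit, Alghouass et al.~\cite{ABGM} compare a schedule both with the min--max robust optimum and with the optimum for a predicted scenario. The truck-only plan is the robust optimum of RDP, but an RDP policy can react to what it observes.

The closest work is~\cite{NOS}, and we use several of its ideas. Our policies start the trucks on an optimal truck-only solution, as \textsc{Regretless} does. They send the drones along an optimal joint solution, as \textsc{Optimistic} does. The adversary that damages the villages inspected by drones on a star graph also comes from~\cite{NOS}. Cutting a long tour into short sections is the classical device of Frederickson, Hecht and Kim~\cite{FHK}. To the best of our knowledge, no lower bound above 2 has been published for the class of all regretless policies.

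\section{The relief distribution problem (RDP)}\label{sec:model}

\subsection{Problem statement}

We follow~\cite{NOS}, writing $k$ and $\ell$ for their $k^{\mathrm t}$ and $k^{\mathrm d}$. The road network is a connected undirected graph with positive edge lengths and shortest-path metric $c$. Its nodes are the depot $v_0$ and a nonempty set $C$ of villages. The villages in $D\subseteq C$ are \emph{damaged}, and the others are \emph{intact}. A solution consists of closed walks from $v_0$, one per vehicle, that visit every village and in which every damaged village is \emph{served}, that is, visited by a truck. Its makespan is the time at which the last vehicle is back. We abbreviate the optimal makespan $\OPT(I^*)$ to $\OPT$. For $U\subseteq C$, let $\TSP_{i,j}(U)$ be the least makespan with which $i$ trucks and $j$ drones can visit $U$.

A policy knows the graph. It learns the status of a village when a vehicle first arrives there. For fixed $\alpha,k,\ell$, let $\sigma^*$ be the infimum of $\sigma(\ALG)$ over all deterministic policies. Let $\sreg$ be the infimum over the regretless ones.

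\subsection{Discussion of assumptions}

As in~\cite{NOS}, information is shared at once, service takes no time, and capacity and range are unlimited. Policies may solve NP-hard subproblems exactly.

We let vehicles wait and turn around at any point of an edge. This does not change $\OPT$. Our regretless upper bounds use this freedom, and our lower bounds hold with or without it.

\section{Overview of main results}\label{sec:overview}

Put $\kappa=k/(\alpha\ell)$. The main lower bound holds for fleets that satisfy
\begin{equation}\label{eq:range}
\lceil2\alpha\rceil\,\ell<k\le a(a-1)(\ell-1)-a,
\end{equation}
where $a=\lfloor\alpha\rfloor$. For the nomadic variant we use the same condition with $a=\lfloor(\alpha+1)/2\rfloor$. Examples of $(\alpha,k,\ell)$ are $(4,41,5)$ and $(7,29,2)$ for RDP, and $(19,77,2)$ for the nomadic variant. Table~\ref{tab:main} collects the results.

\begin{table}[ht]
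\centering\small
\begin{tabular}{llll}
\toprule
Policies & Parameters & Best competitive ratio & Lemma\\
\midrule
all deterministic & $\alpha\ge1$, $k>\lceil\alpha\rceil\ell$ & $=2$ & \ref{lem:two}\\
regretless & \eqref{eq:range} & $\ge3$ & \ref{lem:three}\\
regretless & $\alpha\ge10$, $k\ge3\ell+6$ & $\ge5/2$ & \ref{lem:fivehalves}\\
regretless, randomized & $\ell\ge2$, $12\alpha\ell<k\le\lfloor\alpha\rfloor^2\ell/8$ & $\ge3-12/\kappa$ & \ref{lem:random}\\
regretless & $\alpha\ge1$, $\kappa\ge740$ & $\le3+O(1/\log\kappa)$ & \ref{lem:upper}\\
regretless & $\alpha\ge1$, $\kappa\le1/9$ & $\le3$ & \ref{lem:manydrones}\\
\midrule
nomadic, all deterministic & \eqref{eq:range}, $a=\lfloor(\alpha+1)/2\rfloor$ & $=3$ & \ref{lem:nomadic}\\
nomadic, regretless & \eqref{eq:range}, $a=\lfloor(\alpha+1)/2\rfloor$ & $=5$ & \ref{lem:nomadic}\\
\bottomrule
\end{tabular}
\caption{Main results. Policies are deterministic unless marked as randomized.}\label{tab:main}
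\end{table}

In particular, every fleet that satisfies \eqref{eq:range} and $\kappa\ge740$ has
\[
\sigma^*=2\qquad\text{and}\qquad 3\le\sreg\le3+O(1/\log\kappa).
\]
For example, $\sreg\to3$ when $\ell\ge2$, $k=\lceil\alpha^{3/2}\rceil\ell$ and $\alpha\to\infty$. The hidden constant is large, so this upper bound is of asymptotic interest only.

The lower bound is easy to describe for $(\alpha,k,\ell)=(7,29,2)$. Take 36 villages on separate roads of length $1/2$ from the depot. Add a road of length $7/2$ that forks at its end into 23 very short roads, each leading to a village. The truck-only optimum is slightly above 7, and it needs 23 trucks on the long road. A regretless policy must therefore send these trucks out at once. At time $1/2$ a drone can tell them that their trip is useless, and at time 1 they can be back. To finish before time 3, the trucks can then visit at most $23+2\cdot6=35$ of the 36 near villages. Skipping a village requires a drone to find it intact in time, and the adversary prevents this. With full information, the makespan is about 1.

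The policy \REL\ nearly matches this bound by calling back a small group of trucks shortly after time $1/2$. This is safe only if the remaining trucks can still cover the distant villages of that group. We arrange this by short drone detours and a matching argument.

\section{Competitive ratio analysis of regretless policies}\label{sec:analysis}

Section~\ref{sec:basics} prepares the upper bounds, and Section~\ref{sec:policy} defines \REL. Sections~\ref{sec:ub} and~\ref{sec:lb} prove the upper and lower bounds, and Section~\ref{sec:nomadic} treats the nomadic variant. Section~\ref{sec:lb} can be read on its own.

\subsection{Notation and basics}\label{sec:basics}

Write $d(v)=c(v_0,v)$, $T=\TSP_{k,0}(C)$ and $M=\TSP_{k,\ell}(C)$. As observed in~\cite{NOS},
\begin{equation}\label{eq:opt}
\OPT\ge\max\{M,\TSP_{k,0}(D)\}.
\end{equation}
In particular, $\OPT\ge2d(v)$ for all $v\in D$. For the upper bounds we scale lengths so that $M=1$, and we fix two solutions.

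The first is an optimal \emph{joint} solution. It has $k$ truck tours of length at most 1, called \emph{errands}, and $\ell$ \emph{drone tours} of length at most $\alpha$. A village is \emph{aerial} if it lies on a drone tour. Every other village lies on an errand and has $d(v)\le1/2$. Let $Q$ be the concatenation of the drone tours, a walk of length at most $\alpha\ell$. We fix one position on $Q$ for each aerial village.

The second is an optimal truck-only solution $P_1,\dots,P_k$, with lengths $L_i\le T$. For each village $v$ we fix a truck $i$ that visits it, called its \emph{owner}, and a position $p(v)\in[0,L_i]$ of $v$ on $P_i$. The \emph{margin} of $v$ is
\[
h(v)=T/2-d(v)\ge0.
\]
Since $d(v)\le\min\{p(v),L_i-p(v)\}$, we have
\begin{equation}\label{eq:middle}
|p(v)-L_i/2|\le h(v).
\end{equation}

\begin{lemma}\label{lem:clusters}
The aerial villages can be partitioned into \emph{clusters} with the following properties.
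\begin{enumerate}
\item[(a)] Each cluster $K$ lies on a closed walk of length at most $\min_{u\in K}h(u)$.
\item[(b)] The number $N(s)$ of clusters that contain a village of margin greater than $s$ satisfies $\int_0^\infty\max\{N(s)-1,0\}\,ds\le4\alpha\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
Scan $Q$. The first unassigned village $v$ becomes a leader. Its cluster consists of the unassigned villages at most $h(v)/3$ further along $Q$. Each member $u$ has $2h(v)/3\le h(u)\le4h(v)/3$. Walking this section forth and back proves (a).

The next leader lies more than $h(v)/3$ beyond $v$. Hence the margins of all leaders except the last sum to at most $3\alpha\ell$. Moreover, $N(s)-1$ is at most the number of these leaders with $4h(v)/3>s$. Integrating over $s$ gives (b).
\end{proof}

Until the end of the proof of Lemma~\ref{lem:upper}, let $\alpha\ge1$ and $\kappa\ge740$, and put
\[
J=\lfloor\log_2(\kappa/370)\rfloor,\qquad \eps=1200/J,\qquad W=\lceil2\alpha\ell\rceil.
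\]

\begin{lemma}\label{lem:scale}
There are an integer $g\ge1$ and a number $s\in(0,\eps/4]$ such that
\begin{equation}\label{eq:scale}
12gs=\eps\alpha,\qquad 20g\ell\le k,\qquad 3N(s)+2W\le g\ell/2.
\end{equation}
\end{lemma}
\begin{proof}
For $j=1,\dots,J$, let $g_j=2^{j-1}\lceil36\alpha\rceil$ and $s_j=\eps\alpha/(12g_j)$. Then $s_j\le\eps/4$ and $20g_j\ell\le370\cdot2^J\alpha\ell\le k$.

Suppose that $N(s_j)-1>g_j\ell/12$ for every $j$. The intervals $(s_j/2,s_j]$ are disjoint, and $N$ is nonincreasing. So the integral in Lemma~\ref{lem:clusters} is at least
\[
\sum_{j=1}^J\frac{s_j}2\cdot\frac{g_j\ell}{12}=\frac{J\eps\alpha\ell}{288}>4\alpha\ell,
\]
a contradiction. Hence some pair $(g,s)=(g_j,s_j)$ has $N(s)\le1+g\ell/12$. Using $\alpha\ell\ge1$, $W\le3\alpha\ell$ and $g\ge36\alpha$, we get $3N(s)+2W\le g\ell/4+9\alpha\ell\le g\ell/2$.
\end{proof}

\subsection{RDP policy: \REL}\label{sec:policy}

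If $T\le3+4\eps$, \REL\ executes the truck-only solution. From now on assume $T>3+4\eps$. Fix $g$ and $s$ as in Lemma~\ref{lem:scale}, and write $N=N(s)$. The policy has three checkpoints,
\[
t_1=\tfrac12+\eps,\qquad t_2=1+\eps,\qquad t_3=\tfrac32+\eps.
\]

\begin{definition}
A village $v$ is \emph{remote} if $h(v)<1+\eps$, and \emph{critical} if $h(v)\le s$. A truck is \emph{tight} if it owns a critical village. A walk \emph{meets} a truck if it visits a critical village owned by that truck.
\end{definition}

Critical villages are remote. Remote villages have $d(v)>1/2$, so they are aerial.

\begin{lemma}\label{lem:tight}
Let truck $i$ be tight.
\begin{enumerate}
\item[(a)] Its critical villages lie on a closed walk of length at most $4s$.
\item[(b)] Suppose it drives $P_i$, in either direction, until time $t_1$. Then the non-aerial villages that it owns and has not yet visited lie on a closed walk from $v_0$ of length at most $1+\eps$.
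\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:middle}, the critical villages lie on a section of $P_i$ of length at most $2s$. This gives (a).

For (b), measure positions in the driving direction. Let $v$ be a critical village and $u$ a non-aerial village of truck $i$. If $u$ precedes $v$, then
\[
T\ge p(u)+c(u,v)+d(v)\ge p(u)+2d(v)-d(u)\ge p(u)+T-2s-\tfrac12.
\]
So $p(u)\le1/2+2s\le t_1$, and $u$ has been visited. If $u$ follows $v$, then by symmetry it lies on the final section of $P_i$ of length $1/2+2s$. Walking that section forth and back takes $1+4s\le1+\eps$.
\end{proof}

The next lemma shows that, in any set of trucks, at most $N$ are needed for the remote villages that are not critical.

\begin{lemma}\label{lem:release}
For every set $X$ of trucks, there are a subset $R(X)\subseteq X$ with $|R(X)|\le N$ and directions for the tours of $R(X)$ with the following property. Suppose the trucks of $R(X)$ drive their tours until a time $t\le t_2$. Then they have \emph{continuations} that end at the depot by time $T$, such that every remote non-critical village owned by a truck of $X$ is visited by a truck of $R(X)$.
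\end{lemma}
\begin{proof}
Join a truck of $X$ to a cluster if it owns a remote non-critical village of that cluster. At most $N$ clusters have an edge in this bipartite graph. By K\H{o}nig's theorem~\cite{Konig}, there are a matching and a vertex cover of equal size. The cover therefore consists of exactly one endpoint of each matching edge. Let $R(X)$ be the set of matched trucks.

A truck in the cover completes its own tour. Any other matched truck is matched to a cluster $K$ in the cover. Choose a remote village $u\in K$ that it owns, and direct its tour so that it reaches $u$ at a time $p\le T/2$. Its continuation leads to $u$, around the closed walk of $K$ from Lemma~\ref{lem:clusters}, and home on a shortest path.

If $p\ge t$, the truck is home by time $p+h(u)+d(u)\le T$. If $p<t$, it has passed $u$ and can be there again by time $2t-p$. Since $d(u)\le p$, it is then home by time $2t+h(u)<3+3\eps<T$.

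Every village in the statement defines an edge. So its owner or its cluster belongs to the cover, and the village is visited.
\end{proof}

\paragraph{Flight plan.}
We choose a set $X_1$ of trucks whose critical villages are inspected early. Some drone tours may be \emph{postponed} for this purpose.

\emph{Case 1: fewer than $9g\ell$ trucks are tight.} Let $X_1$ be the set of trucks that are not tight. Every drone flies its own tour, and no tour is postponed.

\emph{Case 2: at least $9g\ell$ trucks are tight.} Start with $X_1=\emptyset$ and proceed in two steps.
\begin{enumerate}
\item While some unselected drone tour meets at least $2g$ trucks outside $X_1$, select it. Direct it so that its first half meets at least $g$ such trucks. Assign $g$ of them to its drone and add them to $X_1$. Let $H$ be the number of selected tours. Since every tight truck is met by some drone tour, $H\ge1$.
\item Postpone $m=\min\{\ell-H,\lfloor\ell/2\rfloor\}$ of the unselected tours. Give each of their drones, in turn, a directed drone tour whose first half meets at least $3g$ trucks outside $X_1$. Assign $3g$ of these trucks to the drone and add them to $X_1$.
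\end{enumerate}
Step 2 is always possible. Indeed, $|X_1|\le3g\ell$ throughout, so at least $6g\ell$ tight trucks lie outside $X_1$, and each is met by one of the $2\ell$ half tours. The drones that occur in neither step fly their own tours.

On the first half of its flight, a drone makes the detour of Lemma~\ref{lem:tight}(a) for each truck assigned to it. By \eqref{eq:scale}, this delays it by at most $3g\cdot4s/\alpha=\eps$. All drones are thus back by time $t_2$. At that time, each postponed tour is started by two drones in opposite directions, which is possible because $2m\le\ell$.

In both cases, let $Y$ be the set of trucks outside $X_1$ that are met by a postponed tour. Let $X_2$ be the set of trucks outside $X_1\cup Y$. The flight plan has the following properties.
\begin{itemize}
\item[(F1)] For $i=1,2$, all critical villages owned by trucks of $X_i$ are inspected by time $t_i$.
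\item[(F2)] All aerial villages are inspected by time $t_3$, and all drones are home by time $2+\eps$.
\item[(F3)] $|X_1|-|Y|\ge g\ell/2\ge3N+2W$.
\end{itemize}
Only (F3) needs an argument. In Case 1, $Y=\emptyset$ and $|X_1|>k-9g\ell\ge11g\ell$. In Case 2, $|X_1|=gH+3gm$, and $|Y|\le2gm$ by the stopping rule of step 1. Moreover, $H+m\ge\ell/2$.

\paragraph{Roles of the trucks.}
The trucks in $Z=Y\cup R(X_1)\cup R(X_2)$ are \emph{late}, and those in $X_2\setminus R(X_2)$ are \emph{regular}. We split $X_1\setminus R(X_1)$ into $W$ \emph{sweepers} and $q$ \emph{helpers}. By (F3),
\begin{equation}\label{eq:helpers}
q\ge|X_1|-N-W\ge|Y|+2N+W\ge|Z|+W.
\end{equation}

We also fix \emph{backup walks}. These are closed walks from $v_0$ of length at most $1+\eps$. They cover all non-aerial villages that trucks of $X_1$ own but do not reach on their tours by time $t_1$. In Case 1 we take the $k$ errands, and $q\ge k-9g\ell-g\ell/2\ge k/2$. In Case 2 we take the $|X_1|$ walks from Lemma~\ref{lem:tight}(b), and $q\ge|X_1|/2$ by (F3). In either case there are at most two backup walks per helper.

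Finally, we cut $Q$ into $W$ sections of length at most $1/2$, one for each sweeper.

\paragraph{Operation.}
An \emph{alarm} is the discovery of a damaged remote village. The drones follow the flight plan. All trucks start on their tours $P_i$, directed as in Lemma~\ref{lem:release} for $R(X_1)$ and $R(X_2)$. A truck stays on its current route unless a rule below changes it.
\begin{itemize}
\item \emph{[Time $t_1$.]} If there has been an alarm, all trucks complete their tours, and no further rule applies. Otherwise the trucks of $R(X_1)$ switch to their continuations, and the helpers and sweepers drive home. At time $3/2+2\eps$, each sweeper sets out to serve the damaged non-remote villages of its section. It drives to the first of them, follows the section to the last, and returns.
\item \emph{[Time $t_2$.]} If there has been an alarm, the helpers drive the backup walks from time $1+2\eps$ on, and the rule for $t_3$ does not apply. Otherwise the trucks of $R(X_2)$ switch to their continuations, and the regular trucks drive home. The $k$ errands are then driven, at most two per helper from time $1+2\eps$ on, and at most one per regular truck from time $2+2\eps$ on.
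\item \emph{[Time $t_3$.]} If there has been no alarm, the late trucks drive home.
\end{itemize}
A truck that turns home at time $t$ arrives by time $2t$, so all starting times can be met. By \eqref{eq:helpers}, the helpers and regular trucks can take $k-|Z|-W+q\ge k$ errands, as required.

\subsection{Upper bounds on $\sreg$}\label{sec:ub}

\begin{lemma}\label{lem:upper}
For $\alpha\ge1$ and $\kappa\ge740$, the policy \REL\ is regretless and
\[
\sigma(\REL)\le3+\frac{4800}{\lfloor\log_2(\kappa/370)\rfloor}.
\]
\end{lemma}
\begin{proof}
The right-hand side is $3+4\eps$. If $T\le3+4\eps$, the makespan is $T\le(3+4\eps)\OPT$. So let $T>3+4\eps$.

\emph{Feasibility.} If there is an alarm by time $t_1$, the truck-only solution is executed. Otherwise, by (F2), all aerial villages are inspected before the sweepers start, and the sweepers serve the damaged non-remote ones. It remains to show that trucks visit all non-aerial villages and all damaged remote villages.

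Suppose the first alarm falls in $(t_1,t_2]$. The trucks outside $X_1$ complete their tours, so only villages owned by trucks of $X_1$ matter. The critical ones are intact by (F1), and the other remote ones are visited by $R(X_1)$. The non-aerial ones were visited by time $t_1$ or lie on backup walks.

Suppose there is no alarm by time $t_2$. Then the errands cover all non-aerial villages. By (F1), the critical villages owned by trucks of $X_1\cup X_2$ are intact. If an alarm occurs by time $t_3$, the late trucks complete their routes, and these cover all other remote villages. If not, no remote village is damaged, by (F2).

\emph{Regretlessness.} Tours and continuations end by time $T$. Backup walks end by time $1+2\eps+2(1+\eps)<T$. Errands, drone flights and the return trips begun at $t_3$ end by time $3+2\eps<T$. A village $v$ served by a sweeper is damaged and not remote, so $2d(v)\le\min\{\OPT,T-2-2\eps\}$. Hence the sweepers are home by time
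\[
\tfrac32+2\eps+\tfrac12+\min\{\OPT,\,T-2-2\eps\}=\min\{2+2\eps+\OPT,\,T\}.
\]
The makespan is therefore at most $T$.

\emph{Competitive ratio.} If some remote village is damaged, then $\OPT>T-2-2\eps$. As $\OPT\ge1$, this gives $T<(3+2\eps)\OPT$. Otherwise there is never an alarm, and the makespan is at most $\max\{3+2\eps,\,2+2\eps+\OPT\}\le(3+2\eps)\OPT$.
\end{proof}

When the drones have ample capacity, no truck has to be called back early.

\begin{lemma}\label{lem:manydrones}
For $\alpha\ge1$ and $\kappa\le1/9$, we have $\sreg\le3$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:many}.
\end{proof}

\subsection{Lower bounds for any online policy}\label{sec:lb}

All instances in this section are trees, and lengths are no longer normalized. Recall that $T$ denotes the truck-only optimum.

\begin{definition}[$\mathcal B(\eta)$]
Let $a=\lfloor\alpha\rfloor$ and
\[
e=a(\ell-1),\qquad n=k+e,\qquad f=\lceil n/a\rceil,\qquad b=k-f.
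\]
For $0<\eta<1/4$, the tree $\mathcal B(\eta)$ has $n$ \emph{near villages}, each joined to the depot by a \emph{spoke} of length $1/2$. A \emph{handle} of length $\alpha/2$ joins the depot to a \emph{hub}. The hub is joined to $b$ \emph{tips} by edges of length $\eta$.
\end{definition}

The upper bound on $k$ in \eqref{eq:range} is equivalent to $n\le a(e-1)$. So \eqref{eq:range} implies $f<e<k$, and hence $b\ge1$. It also implies $\alpha\ge4$.

\begin{lemma}\label{lem:broom}
Let $\alpha\ge2$ and $b\ge1$. On $\mathcal B(\eta)$, the following hold.
\begin{enumerate}
\item[(a)] $T=\alpha+2\eta$.
\item[(b)] If $D$ consists of at most $k$ near villages, then $\OPT\le1+2k\eta/\alpha$.
\item[(c)] Suppose that a deterministic policy has makespan less than $T+2\eta$ whenever all tips are damaged. Then, for every set $D$ of near villages, there are $b$ trucks that at time $1/2$ are on the handle, more than $1/2-2\eta$ from the depot.
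\end{enumerate}
\end{lemma}
\begin{proof}
(a) A round trip to a tip takes $\alpha+2\eta$. This makespan is attained if $b$ trucks take one tip each and the other $f$ trucks take at most $a$ near villages each.

(b) The trucks visit $k$ near villages, including all of $D$. Of the drones, $\ell-1$ visit $a$ near villages each. The last one visits the hub and all tips in time $(\alpha+2b\eta)/\alpha$.

(c) Let $D'$ consist of $D$ and all tips. No vehicle can reach a tip by time $1/2$, so the runs on $D$ and $D'$ agree until then. A truck that serves two tips needs time at least $T+2\eta$. In the run on $D'$, the tips are therefore served by $b$ different trucks. Let $x$ be the distance of such a truck from its tip at time $1/2$. Then $1/2+x+(\alpha/2+\eta)<T+2\eta$, that is,
\[
x<(\alpha/2+\eta)-(1/2-2\eta).
\]
So the truck has advanced more than $1/2-2\eta$ along the path from the depot to its tip. It cannot yet have reached the hub.
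\end{proof}

We call the $b$ trucks in (c) \emph{bound}. A bound truck visits no near village by time $1/2$, and it is away from the depot throughout $[1/2,1-2\eta]$.

\begin{lemma}\label{lem:adversary}
Assume \eqref{eq:range}, and consider a policy as in Lemma~\ref{lem:broom}(c). There is a set $D$ of at most $k$ near villages, one of which is not served before time $5/2-2\eta$.
\end{lemma}
\begin{proof}
Run the policy until time $\theta=2-2\eta$. Declare the hub and the tips intact. Declare a near village damaged if a drone is among the first vehicles to reach it, and intact if only trucks are. A drone reaches its $j$-th near village no earlier than $(j-1/2)/\alpha$. So at most $\lceil2\alpha\rceil\ell\le k-1$ villages are declared damaged. The run so far is the run on a set of near villages, so there are $b$ bound trucks.

Say that a truck \emph{claims} a near village if it has visited the village by time $\theta$, or is on its spoke and away from the depot at time $\theta$. A truck that claims $j$ villages has completed at least $j-1$ round trips of length 1 to near villages. Since $\theta<2$, every truck claims at most two villages. A bound truck starts its first round trip after time $1-2\eta$, so it claims at most one. The number of claimed villages is therefore at most
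\[
b+2f=k+f<k+e=n.
\]

Let $v$ be an unclaimed near village. No truck has visited it, so it has been declared damaged or is still undeclared. Make $v$ damaged, and make all other undeclared villages intact. Then $|D|\le k$. At time $\theta$, every truck is at distance at least $1/2$ from $v$.
\end{proof}

We can now prove the main lower bound, in a form that also covers nearly regretless policies.

\begin{lemma}\label{lem:three}
Assume \eqref{eq:range}. Every deterministic policy satisfies
\[
\sigma(\ALG)\ge3-7k\,(\bar\omega(\ALG)-1).
\]
In particular, $\sreg\ge3$.
\end{lemma}
\begin{proof}
Put $\rho=\bar\omega(\ALG)-1$. As $\sigma\ge1$, we may assume $\rho<2/(7k)$. Then $\rho<1/2$, and $\rho\alpha<1/4$ because $k>2\alpha$. Choose $\eta$ with $\rho\alpha<\eta<1/4$. On $\mathcal B(\eta)$ we have $\rho T=\rho\alpha+2\rho\eta<2\eta$, so the makespan is always less than $T+2\eta$.

Lemma~\ref{lem:adversary} gives an instance in which some truck is at a near village at time $5/2-2\eta$ or later. That truck is not home before time $3-2\eta$. By Lemma~\ref{lem:broom}(b),
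\[
\sigma(\ALG)\ge\frac{3-2\eta}{1+2k\eta/\alpha}\ge3-2\eta-\frac{6k\eta}{\alpha}.
\]
Letting $\eta$ decrease to $\rho\alpha$ gives $\sigma(\ALG)\ge3-(2\alpha+6k)\rho\ge3-7k\rho$.
\end{proof}

The same adversary determines the best ratio without regretlessness. For the fleets below, it improves the bound $2-1/(2\alpha)$ that~\cite{NOS} proves for integer $\alpha$.

\begin{lemma}\label{lem:two}
For $\alpha\ge1$ and $k>\lceil\alpha\rceil\ell$, we have $\sigma^*=2$.
\end{lemma}
\begin{proof}
\textsc{Optimistic}~\cite{NOS} executes an optimal joint solution and then serves the remaining damaged villages. Its makespan is at most $M+\TSP_{k,0}(D)\le2\,\OPT$.

For the lower bound, take a star with $k+1$ spokes of length $1/2$. Use the adversary of Lemma~\ref{lem:adversary} until any time $\theta<1$. The drones reach at most $\lceil\alpha\rceil\ell\le k-1$ villages, and each truck claims at most one. Damaging an unclaimed village gives $|D|\le k$ and $\OPT\le1$, while the makespan is at least $\theta+1$.
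\end{proof}

Hence $\sigma^*=2<3\le\sreg$ under \eqref{eq:range}, and no deterministic policy is best possible in both $\sigma$ and $\bar\omega$. A smaller gap persists for a single drone and for arbitrarily many trucks.

\begin{lemma}\label{lem:fivehalves}
For $\alpha\ge10$ and $k\ge3\ell+6$, we have $\sreg\ge5/2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:fivehalves}.
\end{proof}

For a randomized policy, we define $\sigma$ and $\bar\omega$ through the expected makespan on a fixed instance. Regretlessness is thus required only in expectation.

\begin{lemma}\label{lem:random}
For $\ell\ge2$ and $12\alpha\ell<k\le\lfloor\alpha\rfloor^2\ell/8$, every regretless randomized policy has $\sigma\ge3-12/\kappa$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:random}.
\end{proof}

\subsection{The nomadic variant}\label{sec:nomadic}

In the nomadic variant, we define the makespan as the first time at which all villages have been visited and all damaged villages have been served. The quantities $T$, $M$, $\TSP$ and $\OPT$ now refer to open walks from the depot. Inequality \eqref{eq:opt} remains valid.

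\begin{lemma}\label{lem:nomadic}
In the nomadic variant, $\sigma^*\le3$ and $\sreg\le5$ for all $\alpha,k,\ell$. Both bounds hold with equality if \eqref{eq:range} is satisfied with $a=\lfloor(\alpha+1)/2\rfloor$.
\end{lemma}
\begin{proof}
\emph{Upper bounds.} Scale so that $M=1$. Executing the joint solution, returning to the depot and then serving $D$ takes at most $2+\TSP_{k,0}(D)\le3\,\OPT$.

For a regretless policy, the drones fly their walks of the joint solution, and the trucks start on an optimal truck-only solution. At time 1, the set $D_1$ of damaged aerial villages is known. Put $B=\TSP_{k,0}(D_1)$. If $T\le4+B$, the trucks carry on. Otherwise they return by time 2, drive the errands by time 3, return by time 4 and serve $D_1$. The makespan is at most $\min\{T,4+B\}$, and $4+B\le5\,\OPT$.

\emph{Lower bounds.} On the star of Lemma~\ref{lem:two}, we now have $\OPT\le1/2$, and the unclaimed village is not served before time $\theta+1/2$. So $\sigma^*\ge3$.

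For $\sreg$, build $\mathcal B(\eta)$ with the new value of $a$. Again \eqref{eq:range} gives $f<e<k$ and $\alpha\ge4$. An open walk through $a$ near villages has length $a-1/2\le\alpha/2$. The solutions in Lemma~\ref{lem:broom} therefore give
\[
T=\alpha/2+\eta,\qquad \OPT\le1/2+2k\eta/\alpha\quad\text{for at most $k$ damaged near villages.}
\]
Serving two tips still takes at least $T+2\eta$. In the proof of part (c), the inequality for $x$ becomes $1/2+x<T+2\eta$, which gives the same bound on $x$. Thus part (c) and Lemma~\ref{lem:adversary} hold unchanged. Every regretless policy has ratio at least $(5/2-2\eta)/(1/2+2k\eta/\alpha)$, which tends to 5 as $\eta\to0$.
\end{proof}

\section{Conclusions and future research directions}\label{sec:concl}

The conflict between the two guarantees observed in~\cite{NOS} for two particular policies is a property of RDP itself. For the fleets in \eqref{eq:range}, insisting on regretlessness raises the best deterministic competitive ratio from 2 to at least 3, and the value 3 is approached as $\kappa$ grows. In the corresponding range of the nomadic variant, the ratio rises from exactly 3 to exactly 5.

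Several questions remain. First, for RDP with return trips we have not determined $\sreg$ exactly for any single fleet in \eqref{eq:range}. For $\alpha\ge1$ and any $\delta>0$, Lemmata~\ref{lem:upper} and~\ref{lem:manydrones} confine the fleets with $\sreg>3+\delta$ to a bounded interval of $\kappa$. We do not know whether $\sreg\le3$ always holds. Second, under \eqref{eq:range}, Lemma~\ref{lem:three} only forces $\bar\omega\ge1+1/(7k)$ for a 2-competitive policy. The full trade-off between the two ratios is open. Third, our lower bounds above 2 need several trucks, and they do not cover one truck with one drone.

\appendix
\section{Proofs omitted in main text}

\subsection{Proof of Lemma~\ref{lem:manydrones}}\label{app:many}

We use the notation of Section~\ref{sec:basics}, with $M=1$. If $T\le3$, execute the truck-only solution. Otherwise the trucks drive their tours $P_i$ until time 1, and we distinguish two cases.

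Suppose $3<T\le9/2$. The concatenation of the tours $P_i$ has length at most $9k/2\le\alpha\ell/2$. Cut it into $\ell$ sections of length at most $\alpha/2$, one per drone. Every village has $d(v)\le\alpha/2$, because $M=1$ and $\alpha\ge1$. So each drone can inspect all villages of its section by time 1 and be home by time $3/2$. At time 1, the set $D$ is known. The trucks then either carry on, or return and serve $D$ optimally, whichever is faster. The makespan is at most $\min\{T,2+\TSP_{k,0}(D)\}\le\min\{T,3\,\OPT\}$.

Suppose $T>9/2$. The drones fly their own tours during $[0,1]$. During $[1,2]$ they fly the errands, which is possible because $k\le\lfloor\alpha\rfloor\ell$. At time 1, let $B=\TSP_{k,0}(D_1)\le\OPT$, where $D_1$ is the set of damaged aerial villages.

If $3+B>T$, the trucks carry on. Then $B>T-3>T/3$, so the makespan is $T<3\,\OPT$. Otherwise the trucks return, and from time 2 on they serve $D$ optimally. The makespan is at most $2+\TSP_{k,0}(D)\le3\,\OPT$. Since $D\setminus D_1$ is covered by the errands, it is also at most $3+B\le T$. \qed

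\subsection{Proof of Lemma~\ref{lem:fivehalves}}\label{app:fivehalves}

Put $f=\lceil k/5\rceil$ and $b=k-f$, so that $b\ge2\ell$. Take $k$ spokes of length $1/2$ and $2\ell$ handles of length $\alpha/4$. Attach $b$ tips by edges of length $\eta>0$, spread as evenly as possible over the $2\ell$ hubs. Then $T=\alpha/2+2\eta$, since $b$ trucks can take one tip each and the others five near villages each.

Let $D$ be the set of all near villages. Sending one truck to each of them, and each drone along two handles, gives $\OPT\le1+2k\eta/\alpha$.

Consider a regretless policy. A round trip to a tip takes exactly $T$. So in any instance, each damaged tip is served by its own truck, which drives towards it at full speed from time 0. We use this fact twice for the run on $D$.

No tip can be reached by time $1/4$. Comparing with the instance in which all tips are damaged as well, we see that the set $X$ of trucks that are on a handle at distance $1/4$ from the depot at time $1/4$ has $|X|\ge b$.

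A drone needs time $3/4$ to reach two hubs. So at least $\ell$ hubs are not reached by any vehicle before time $3/4$. They carry $z\ge(b-\ell)/2$ tips, none of which is reached by time $3/4$. Comparing with the instance in which these tips are damaged as well, we see that $z$ trucks of $X$ are on a handle at distance $3/4$ from the depot at time $3/4$.

Suppose the makespan on $D$ is less than $5/2$. These $z$ trucks are not back before time $3/2$, so they serve no near village. The other trucks of $X$ are not back before time $1/2$, so they serve at most one each. The remaining trucks serve at most two each. In total, at most
\[
(|X|-z)+2(k-|X|)\le k+f-z
\]
near villages are served. But $k\ge3\ell+6$ gives $k-\ell>3(k+4)/5\ge3f$, and hence $z\ge(k-f-\ell)/2>f$. So some damaged village is not served, a contradiction. Letting $\eta\to0$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:random}}\label{app:random}

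We use $\mathcal B(\eta)$ and Yao's averaging argument~\cite{Yao}. The assumptions imply $a\ge8$. Hence
\[
f\le k/a+\ell\le a\ell/4\le e/2,
\]
and $b\ge1$.

If all tips are damaged, every run takes time at least $T$. A policy that is regretless in expectation therefore takes exactly $T$ almost surely. There are finitely many such instances. So for almost every outcome of its random choices, the resulting deterministic policy satisfies the hypothesis of Lemma~\ref{lem:broom}(c). Fix such an outcome, and let $D$ be a uniformly random set of $k$ near villages.

Call a run \emph{fast} if its makespan is at most $3-2\eta$. In a fast run, a bound truck visits at most one near village, and any other truck at most two. So at least $n-(k+f)\ge e/2$ near villages are visited by drones only, and all of them are intact. Moreover, the drones visit at most $3\alpha\ell$ near villages in a fast run.

Reveal the near villages one at a time in order of first visit, breaking ties by a fixed order. Whether the next revelation is made by a drone is determined before its outcome is seen. The fraction of intact villages among the unrevealed near villages is a martingale with initial value $e/n$. It equals the conditional probability that the next revelation is intact. By optional stopping, for each $j$, the probability that a $j$-th revelation by a drone occurs and shows an intact village is at most $e/n$.

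Among the first $\lfloor3\alpha\ell\rfloor$ revelations by drones, the expected number of intact villages is thus at most $3\alpha\ell e/n$. By Markov's inequality, the run is fast with probability at most $6\alpha\ell/n\le6/\kappa$. Every run takes time at least 1, so the expected makespan is at least $3-2\eta-12/\kappa$.

Averaging over the random choices of the policy, some fixed $D$ has at least this expected makespan. By Lemma~\ref{lem:broom}(b), it has $\OPT\le1+2k\eta/\alpha$. Letting $\eta\to0$ gives $\sigma\ge3-12/\kappa$. \qed

\end{document}
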